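\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,times,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}

\title{Structural Coherence Without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum of vectors that are sparse in different orthonormal bases of $\R^p$ can be separated by norm-constrained least squares when the error cones satisfy the structural coherence (SC) condition of Gu and Banerjee. Beyond constant sparsity, existing guarantees in terms of the mutual coherence $M$ need $M\to0$. In this paper, we determine what happens on random supports when $M$ is constant or tends to one. For arbitrary bases and sparsity up to $p^{1-\gamma}$, we show that SC is local: it holds for a signal once it holds uniformly for all subsignals with a bounded number of atoms. We deduce that, apart from a discrete set of values of $M$, the sharp sparsity threshold is $p^{1-1/m}$, where $m$ is the size of the smallest worst-case failure of $\ell_1$ minimization at coherence $M$. For two bases with $M\ge1/2$ the threshold is $\sqrt{(1-M)p}$, uniformly as $M\to1$. Below these thresholds, $O(s\log p)$ sub-Gaussian measurements recover components of sparsity $s$, whatever their signs and magnitudes.
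\end{abstract}

\section{Introduction}

Morphological component analysis seeks to split a signal into parts that are sparse in different bases \cite{DH}. Its theory is built on incoherence: the largest absolute inner product $M$ between vectors of different bases is assumed to be small. When $M$ is a constant such as $0.4$, the worst-case theory covers only a constant number of nonzero coefficients \cite{DH,EB,GN}, and the bounds for random supports \cite{CR,T1,T2,CP} are vacuous.

We study this regime in the superposition model of Gu and Banerjee \cite{GB},
\begin{equation}\label{eq:model}
y=X\sum_{i=1}^k\theta_i^*+\omega .
\end{equation}
Here $X\in\R^{n\times p}$ is the design, $\omega$ is noise, and $Q_i\theta_i^*$ is sparse for a known orthogonal matrix $Q_i$. With $R_i(\theta)=\|Q_i\theta\|_1$, their estimator is
\begin{equation}\label{eq:est}
\min_{\theta_1,\dots,\theta_k}\Big\|y-X\sum_{i=1}^k\theta_i\Big\|_2^2\qquad\text{s.t.}\quad R_i(\theta_i)\le R_i(\theta_i^*),\quad i=1,\dots,k .
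\end{equation}
Its success is governed by \emph{structural coherence} (SC). This is the existence of $\rho>0$ with $\|\sum_i\Delta_i\|_2\ge\rho\sum_i\|\Delta_i\|_2$ for all $\Delta_i$ in the error cones $\cC_i=\cone\{\Delta:R_i(\theta_i^*+\Delta)\le R_i(\theta_i^*)\}$.

For two components with sparsities $s_1,s_2$, SC is verified in \cite[Section 9.1]{GB} when $M\le1/(8\sqrt{s_1s_2})$. The same section observes that two $1$-sparse components satisfy SC whenever they are positively correlated, however large $M$ is. We ask how far this observation extends. \emph{How many coefficients can be separated in coherent bases, and what decides whether SC holds?}

We answer for components with about $s$ nonzero coefficients in random positions. Our first result is that SC is a local property. If $s\le p^{1-\gamma}$, then for any $k$ bases it suffices to bound $\rho$ from below on subsignals with at most $(k+1)/\gamma$ coefficients. Computations like the $1$-sparse one in \cite{GB} therefore control signals of polynomial sparsity.

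Locality converts worst-case thresholds into average-case exponents. Let $m$ be the smallest number of coefficients at which $\ell_1$ minimization can fail for $k$ bases of coherence at most $M$. Apart from a discrete set of values of $M$, we show that for all such bases
\begin{equation}\label{eq:summary}
P(\text{SC fails})\le C\,\frac{s^m}{p^{m-1}} ,
\end{equation}
while for some such bases SC fails with high probability once $s\gg p^{1-1/m}$. For two bases and $M=0.4$, the worst-case guarantee is two coefficients and the threshold for random supports is $p^{2/3}$. We also treat two bases with $M\to1$, where the threshold is $\sqrt{(1-M)p}$.

{\bf Notation}: We write $[N]=\{1,\dots,N\}$. The vector $x_T$ agrees with $x$ on $T$ and vanishes elsewhere. Constants $c,C>0$ depend only on the parameters indicated, and never on $p$, $s$ or the bases.

Section~\ref{sec:setup} describes the cones and the signal model, and Section~\ref{sec:local} presents locality. Sections~\ref{sec:threshold} and~\ref{sec:near} give the sparsity thresholds, and Section~\ref{sec:error} gives the estimation error. We compare with earlier work in Section~\ref{sec:related} and conclude in Section~\ref{sec:conc}. Complete proofs are given in the Appendix.

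\section{Error Cones and Random Supports}\label{sec:setup}

Let $k\ge2$, $N=kp$ and $A=[Q_1^\top,\dots,Q_k^\top]\in\R^{p\times N}$, so that $AA^\top=kI$. The columns $a_j$ of $A$ are the \emph{atoms}, and $I_i\subset[N]$ indexes the $i$-th basis. The coherence of the bases is $\max_{j\ne l}|\langle a_j,a_l\rangle|$. We describe the signal by $\beta=(Q_1\theta_1^*,\dots,Q_k\theta_k^*)$ and the errors by $x=(Q_1\Delta_1,\dots,Q_k\Delta_k)$, so that $\sum_i\Delta_i=Ax$.

In these coordinates the directional derivative of $R_i$ is
\[
d_i(\beta;x)=\sum_{j\in I_i,\ \beta_j\ne0}\sign(\beta_j)\,x_j+\sum_{j\in I_i,\ \beta_j=0}|x_j| .
\]
The map $d=(d_1,\dots,d_k)$ is sublinear in $x$, and additive over disjoint supports. The product of the error cones and the best SC constant are
\[
\cK(\beta)=\{x:d(\beta;x)\le0\},\qquad
\rho(\beta)=\inf_{x\in\cK(\beta)\setminus\{0\}}\frac{\|Ax\|_2}{\sum_i\|x_{I_i}\|_2},
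\]
with $\rho(0)=\infty$. Three facts follow from the definitions.
\begin{itemize}
\item If $\supp\beta\subset S$, then $\cK(\beta)\subset\cK_S:=\{x:\|x_{S^c}\|_1\le\|x_S\|_1\}$.
\item For every $T$ we have $\cK(\beta_T)\subset\cK(\beta)$, and hence $\rho(\beta)\le\rho(\beta_T)$.
\item If $\rho(\beta)=0$, there is a nonzero $x\in\cK(\beta)\cap\ker A$. For small $t>0$, the signal $\beta+tx$ has the same sum as $\beta$ and no larger norms $R_i$. Even without noise, $\beta$ is then not the unique solution of \eqref{eq:est}, nor of the infimal convolution estimator, which minimizes $\sum_i\lambda_iR_i$, for any weights $\lambda_i$.
\end{itemize}

Throughout, $S\subset[N]$ contains each index independently with probability $q=s/p$, where $p\ge3$ and $\log p\le s\le p$. Our guarantees apply to signals supported on any subset of $S$, so smaller and nonuniform inclusion probabilities are also covered. For the converse statements, a \emph{random signal} has support $S$ and independent uniform signs.

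We will establish SC through the compatibility condition \cite{BG}
\begin{equation}\label{eq:cc}
\|x\|_1\le C\sqrt s\,\|Ax\|_2 .\tag{CC}
\end{equation}
If \eqref{eq:cc} holds on $\cK(\beta)$, then $\rho(\beta)\ge1/(C\sqrt s)$.

\section{Locality of Structural Coherence}\label{sec:local}

Define the \emph{local SC constant} $\rho_r(\beta)=\min_{|T|\le r}\rho(\beta_T)$. We always have $\rho(\beta)\le\rho_r(\beta)$. On a random support there is a converse, and it needs no assumption on the bases.

\begin{theorem}[Locality of SC]\label{th:local}
Let $k,m\ge2$, $\rho_0\in(0,1]$ and $r=(k+1)(m-1)$. There is $C=C(k,m,\rho_0)$ such that, for any $k$ orthonormal bases, the following holds with probability at least $1-Cs^m/p^{m-1}$. For every $\beta$ supported in $S$ with $\rho_r(\beta)\ge\rho_0$, condition \eqref{eq:cc} holds on $\cK(\beta)$. In particular,
\[
\rho(\beta)\ge\frac1{C\sqrt s}.
\]
\end{theorem}

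To see why this might be true, let $G=A^\top A$. Each row of $G$ has squared norm $k$, so an atom has at most $k/\tau^2$ correlations larger than $\tau$. The strong correlations thus form a graph of bounded degree, on which $S$ falls into small clusters. The difficulty lies in the weak correlations. For $s\gg\sqrt p$ their sum over $S$ can be unbounded, and the signs of $\beta$ may be chosen to align with them. The following lemma allows us to discard them. Let $G^\tau$ be $G$ with all entries of absolute value at most $\tau$ set to zero.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $m\ge2$ and $\tau\in(0,1)$. With probability at least $1-C(k,m,\tau)s^m/p^{m-1}$,
\[
\|(G^\tau x)_S\|_1\le13m\big(\tau\|x\|_1+k\sqrt s\,\|Ax\|_2\big)\qquad\text{for all }x\in\R^N .
\]
\end{lemma}

It follows that every approximate null vector of $A$ can be cut into approximate null vectors, one around each cluster.

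\begin{theorem}[Splitting]\label{th:split}
Let $m\ge2$ and $\delta\in(0,1)$. There is $C=C(k,m,\delta)$ such that, with probability at least $1-Cs^m/p^{m-1}$, the set $S$ has a partition into clusters $T$ of size at most $m-1$ with the following property. For every $x\in\R^N$ that violates \eqref{eq:cc}, there are pairwise disjoint sets $B_T\subset[N]$ with $B_T\cap S=T$ and
\[
\sum_T\|Ax_{B_T}\|_2\le\delta\|x\|_1 .
\]
\end{theorem}

The clusters still interact in \eqref{eq:est}, because they share the $k$ norm budgets. One cluster may increase $R_1$ and decrease $R_2$ while a distant one does the opposite. A linear programming argument shows that $k+1$ clusters suffice for any such exchange, which accounts for the value of $r$ in Theorem~\ref{th:local}. The proofs are in Appendix~\ref{app:local}.

\section{Sparsity Threshold at Constant Coherence}\label{sec:threshold}

For $M\in(0,1)$, let $m_k(M)$ be the least size of a set $T$ such that, for some $k$ orthonormal bases of coherence at most $M$ in some dimension, there is a vector $z$ with
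\begin{equation}\label{eq:fail}
z\ne0,\qquad Az=0,\qquad\|z_T\|_1\ge\|z_{T^c}\|_1 .
\end{equation}
This is the classical worst-case threshold of $\ell_1$ minimization. It is a nonincreasing, integer valued function of $M$. Call $M$ \emph{regular} if $m_k(M')=m_k(M)$ for some $M'>M$. Only jump points of $m_k$ can fail to be regular, and each interval $[M_0,1)$ with $M_0>0$ contains finitely many of them.

\begin{theorem}[Sparsity threshold]\label{th:threshold}
Let $M\in(0,1)$ be regular and $m=m_k(M)$. There are constants $c,C$, depending on $k$ and $M$, with the following properties.
\begin{itemize}
\item[(a)] For any $k$ bases of coherence at most $M$, condition \eqref{eq:cc} holds on $\cK_S$ with probability at least $1-Cs^m/p^{m-1}$. On this event, $\rho(\beta)\ge1/(C\sqrt s)$ for every $\beta$ supported in $S$.
\item[(b)] For every large $p$ there are $k$ bases of coherence at most $M$ for which a random signal satisfies
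\[
P\big(\rho(\beta)>0\big)\le k\exp\big(-c\,s^m/p^{m-1}\big).
\]
For the same bases, $\rho(\beta)\le C/\sqrt s$ with probability tending to one as $p\to\infty$.
\end{itemize}
\end{theorem}

Thus $p^{1-1/m_k(M)}$ is exactly the order of sparsity that coherence $M$ can guarantee, and $s^{-1/2}$ is exactly the order of the guaranteed SC constant. Part (a) gives $\cK_S\cap\ker A=\{0\}$, so the infimal convolution estimator with equal weights has the same threshold. To derive (a) from Theorem~\ref{th:split}, we need the worst-case guarantee to hold with a margin that does not depend on the dimension.

\begin{lemma}[Uniform margin]\label{lem:margin}
If $M$ is regular, there is $\eta=\eta(k,M)\in(0,1/2)$ such that, for all $k$ bases of coherence at most $M$, all $z$ and all $|T|<m_k(M)$,
\[
\|z_T\|_1\le(\tfrac12-\eta)\|z\|_1+\eta^{-1}\|Az\|_2 .
\]
\end{lemma}

It remains to evaluate $m_k$. The general lower bounds below are classical \cite{DH,EB,GN}, and the sharpness of the constant $\sqrt2-\frac12$ is due to \cite{FN}. We need the integer values because they enter an exponent.

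\begin{proposition}\label{prop:m}
For $M\in(0,1)$ we have $\lceil(1+1/M)/2\rceil\le m_k(M)\le m_2(M)$. If $k\ge\lceil1/M\rceil+1$, the first inequality is an equality and $M$ is regular. For two bases,
\[
\frac{\sqrt2-1/2}{M}\le m_2(M)<\frac{\sqrt2-1/2}{M}+2 ,
\]
and the following table holds, with every listed $M$ regular.
\begin{center}
\begin{tabular}{lcccc}
\toprule
$M$ & $[1/2,\,1)$ & $[1/\sqrt{10},\,1/2)$ & $[1/\sqrt{18},\,0.304]$ & $[1/\sqrt{28},\,0.228]$\\
\midrule
$m_2(M)$ & $2$ & $3$ & $4$ & $5$\\
threshold & $p^{1/2}$ & $p^{2/3}$ & $p^{3/4}$ & $p^{4/5}$\\
\bottomrule
\end{tabular}
\end{center}
\end{proposition}

The proofs are in Appendix~\ref{app:threshold}.

\section{Nearly Identical Bases}\label{sec:near}

The constants in Theorem~\ref{th:threshold} depend on $M$. For two bases we can determine this dependence as $M\to1$, so $M$ may vary with $p$.

\begin{theorem}[Coherence near one]\label{th:near}
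There are absolute constants $c,C$ with the following properties.
\begin{itemize}
\item[(a)] For any two bases of coherence at most $M<1$, with probability at least $1-Cs^2/((1-M)p)$,
\[
\|x\|_1\le C\sqrt{\frac s{1-M}}\,\|Ax\|_2\qquad\text{for all }x\in\cK_S .
\]
On this event, $\rho(\beta)\ge C^{-1}\sqrt{(1-M)/s}$ for every $\beta$ supported in $S$.
\item[(b)] If $M\ge1/2$ and $(1-M)p\ge16$, there are two bases of coherence at most $M$ for which a random signal satisfies
\[
P\big(\rho(\beta)>0\big)\le2\exp\Big(-c\min\Big\{s,\frac{s^2}{(1-M)p}\Big\}\Big).
\]
\end{itemize}
\end{theorem}

The threshold $\sqrt{(1-M)p}$ is not a defect of convex relaxation. For the bases in (b), with coefficients $\pm1$ and $\sqrt{(1-M)p}\ll s\ll p$, no estimator recovers a random signal with probability above $1/2+o(1)$. The order $\sqrt{(1-M)/s}$ of the SC constant is also optimal. Both facts are proved in Appendix~\ref{app:near}.

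Unlike the last two theorems, Theorem~\ref{th:local} takes the signs of the signal into account. It shows that the benefit of positive correlation, found in \cite{GB} for two atoms, can raise the threshold from $\sqrt p$ to any power of $p$ below one.

\begin{corollary}[Effect of signs]\label{cor:signs}
Fix $m\ge2$. There is $C=C(m)$ such that, for infinitely many $p$, some pair of bases has both of the following properties.
\begin{itemize}
\item[(a)] With probability at least $1-Cs^m/p^{m-1}$, every $\beta\ge0$ supported in $S$ has $\rho(\beta)\ge1/(C\sqrt s)$.
\item[(b)] A random signal has $P(\rho(\beta)>0)\le\exp(-s^2/(4p))$.
\end{itemize}
\end{corollary}

Note that the estimator is the same in both parts: it is not told that the signal is nonnegative.

\section{Estimation Error Bound}\label{sec:error}

The general theorem of \cite{GB} requires $n\gtrsim\max_iw^2(\cC_i\cap S^{p-1})/\rho^2$, where $w$ is the Gaussian width. For $\rho\asymp s^{-1/2}$ this is quadratic in $s$. Our proofs bound the width of the sum of the cones directly, which gives a sample size linear in $s$.

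Let $X$ have independent isotropic rows with sub-Gaussian norm at most $K$. Let $\omega$ be independent of $X$, with independent centered entries of sub-Gaussian norm at most $\sigma$.

\begin{theorem}\label{th:error}
Fix $S$ in the event constructed in the proof of Theorem~\ref{th:local}, \ref{th:threshold}(a) or~\ref{th:near}(a), and fix a signal $\beta$ covered by that result. If $n\ge C's\log p$, then with probability at least $1-1/p$ every solution of \eqref{eq:est} satisfies
\[
\Big\|\sum_{i=1}^k(\hat\theta_i-\theta_i^*)\Big\|_2\le C'\sigma\sqrt{\frac{s\log p}n},\qquad
\sum_{i=1}^kR_i(\hat\theta_i-\theta_i^*)\le C'\Lambda\,\sigma s\sqrt{\frac{\log p}n}.
\]
Here $\Lambda=1$ in the first two cases and $\Lambda=(1-M)^{-1/2}$ in the third. The constant $C'$ depends only on $K$, $k$ and the constant $C$ of the result used.
\end{theorem}

For $\Lambda=1$ these are the usual $\ell_2$ and $\ell_1$ rates for a single $s$-sparse vector. For nearly identical bases, neither the sample size nor the error of the sum depends on $M$. Without noise, recovery is exact in all three cases.

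\section{Related Work}\label{sec:related}

Worst-case guarantees for unions of bases were developed in \cite{DH,EB,FN,GN}. Like the condition in \cite{GB}, they allow $O(1/M)$ coefficients. McCoy and Tropp \cite{MT} locate the phase transition of constrained demixing for randomly rotated components, which are incoherent with high probability. Donoho and Kutyniok \cite{DK} handle coherent frames through a deterministic cluster coherence condition on the given supports. The closest works are those on random supports in deterministic dictionaries, and we discuss them in more detail.

Cand\`es and Romberg \cite{CR} and Tropp \cite{T1} prove recovery up to $s\asymp M^{-2}/\operatorname{polylog}p$; see also \cite{KDB}. Tropp \cite{T2} and Cand\`es and Plan \cite{CP} reach $s\asymp p/\log p$ under the assumption $M=O(1/\log p)$, and Ruetz and Schnass \cite{RS} allow nonuniform supports under the same assumption. These results use random signs and a least squares dual certificate. For $M=O(1/\log p)$ they reach higher sparsity than ours, but they give nothing for constant $M$. Cand\`es and Plan \cite[Section 2]{CP} also use $2\times2$ blocks of nearly parallel columns to show that the Lasso can behave badly at square-root sparsity. Our converse statements adopt this block diagonal idea. Theorem~\ref{th:threshold}(a) shows that block diagonal examples are the worst possible.

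Schnass \cite{S} considers coherent dictionaries, samples supports so that coherent pairs are rejected, and bounds the conditioning of the selected atoms. SC also depends on the atoms outside the support. Moreover, for $s\gg\sqrt p$ our supports can contain many coherent pairs. To our knowledge, neither locality of SC nor a sharp sparsity threshold for coherence bounded away from zero was previously known.

Several of our tools are borrowed. Symmetrization and contraction were used to sample $\ell_1$ norms by Talagrand \cite{Ta}. Splitting a random error pattern into clusters on a graph of bounded degree is familiar from coding theory \cite{KP}, where there are no weak correlations to remove. Cutting a ball at a light shell is a version of region growing \cite{LR}.

\section{Conclusions}\label{sec:conc}

On random supports of size up to $p^{1-\gamma}$, structural coherence is controlled by subsignals of bounded size. Incoherence is therefore not needed for separation at polynomial sparsity, and the worst-case threshold $m$ reappears as the average-case exponent $1-1/m$. We have not optimized the constants, which grow very fast with $m$. We leave open the exact jump points of $m_2$, the optimal componentwise $\ell_2$ error in coherent bases, and an analogue of locality for sums of sparse and low-rank matrices.

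\begin{thebibliography}{99}\small
\bibitem{BG} P.~B\"uhlmann and S.~van de Geer. \emph{Statistics for High-Dimensional Data}. Springer, 2011.
\bibitem{CP} E.~J. Cand\`es and Y.~Plan. Near-ideal model selection by $\ell_1$ minimization. \emph{Ann. Statist.}, 37, 2009.
\bibitem{CR} E.~J. Cand\`es and J.~Romberg. Quantitative robust uncertainty principles and optimally sparse decompositions. \emph{Found. Comput. Math.}, 6, 2006.
\bibitem{DH} D.~L. Donoho and X.~Huo. Uncertainty principles and ideal atomic decomposition. \emph{IEEE Trans. Inform. Theory}, 47, 2001.
\bibitem{DK} D.~L. Donoho and G.~Kutyniok. Microlocal analysis of the geometric separation problem. arXiv:1004.3006.
\bibitem{EB} M.~Elad and A.~M. Bruckstein. A generalized uncertainty principle and sparse representation in pairs of bases. \emph{IEEE Trans. Inform. Theory}, 48, 2002.
\bibitem{FN} A.~Feuer and A.~Nemirovski. On sparse representation in pairs of bases. \emph{IEEE Trans. Inform. Theory}, 49, 2003.
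\bibitem{GN} R.~Gribonval and M.~Nielsen. Sparse representations in unions of bases. \emph{IEEE Trans. Inform. Theory}, 49, 2003.
\bibitem{GB} Q.~Gu and A.~Banerjee. High dimensional structured superposition models. arXiv:1705.10886.
\bibitem{KP} A.~A. Kovalev and L.~P. Pryadko. Fault tolerance of quantum low-density parity check codes with sublinear distance scaling. \emph{Phys. Rev. A}, 87, 2013.
\bibitem{KDB} P.~Kuppinger, G.~Durisi, and H.~B\"olcskei. Uncertainty relations and sparse signal recovery for pairs of general signal sets. arXiv:1102.0522.
\bibitem{LT} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{LR} T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{J. ACM}, 46, 1999.
\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan, and R.~Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}. Springer, 2017.
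\bibitem{MT} M.~B. McCoy and J.~A. Tropp. The achievable performance of convex demixing. arXiv:1309.7478.
\bibitem{RS} S.~Ruetz and K.~Schnass. Submatrices with non-uniformly selected random supports and insights into sparse approximation. arXiv:2012.02082.
\bibitem{S} K.~Schnass. Conditioning of incoherent sub-dictionaries sampled from a coherent dictionary. arXiv:2606.24323.
\bibitem{Ta} M.~Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. \emph{Proc. Amer. Math. Soc.}, 108, 1990.
\bibitem{T1} J.~A. Tropp. On the conditioning of random subdictionaries. \emph{Appl. Comput. Harmon. Anal.}, 25, 2008.
\bibitem{T2} J.~A. Tropp. Norms of random submatrices and sparse approximation. \emph{C. R. Math. Acad. Sci. Paris}, 346, 2008.
\end{thebibliography}

\section*{Appendix}
\appendix

We write $\xi_j$ for the indicator of $j\in S$, and note that $s^m/p^{m-1}=pq^m$.

\section{Locality of Structural Coherence}\label{app:local}

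\subsection{Proof of Lemma \ref{lem:trunc}}

We may assume $q\le\tau^2/k$, since otherwise the claim is empty for large $C$. Each column of $G$ has squared norm $k$, so each column of $G^\tau$ has $\ell_1$ norm at most $k/\tau$. Hence
\begin{equation}\label{eq:mean}
q\|G^\tau x\|_1\le\tau\|x\|_1 .
\end{equation}
Define
\[
\cD=\Big\{x:\|x\|_1\le1,\ \|Ax\|_2\le\frac\tau{k\sqrt s}\Big\},\qquad
Z=\sup_{x\in\cD}\Big|\sum_j(\xi_j-q)\,|(G^\tau x)_j|\Big| .
\]
Let $\epsilon_j$ be independent uniform signs and $\zeta_j=\epsilon_j\xi_j$. The contraction principle \cite[Theorem 4.12]{LT} gives
\[
\E\,\Phi\Big(\tfrac12\sup_t\Big|\sum_j\epsilon_j|t_j|\Big|\Big)\le\E\,\Phi\Big(\sup_t\Big|\sum_j\epsilon_jt_j\Big|\Big)
\]
for convex increasing $\Phi\ge0$, where $t$ ranges over a bounded subset of $\R^N$. We first symmetrize, which costs a factor $2$, and then apply contraction conditionally on $S$. For $\lambda>0$ this yields
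\[
\E e^{\lambda Z/4}\le\E\exp\Big(\lambda\sup_{x\in\cD}|\langle\zeta,G^\tau x\rangle|\Big).
\]
Let $F=G-G^\tau$. We have $\langle\zeta,G^\tau x\rangle=\langle A\zeta,Ax\rangle-\langle F\zeta,x\rangle$ and $\|A\zeta\|_2\le\sqrt{k|S|}$. The supremum is therefore at most $\|F\zeta\|_\infty+\tau\sqrt{|S|/(ks)}$.

Put $\ell=\log(1/q)$. For $|u|\le1$ we have $\cosh(u\ell)-1\le u^2(\cosh\ell-1)\le u^2/q$. Since $|F_{lj}|\le\tau$ and $\sum_jF_{lj}^2\le k$,
\[
\E e^{\ell\|F\zeta\|_\infty/\tau}\le2\sum_l\prod_j\Big(1+q\big(\cosh(\ell F_{lj}/\tau)-1\big)\Big)\le2Ne^{k/\tau^2}.
\]
Next, $\ell\le\log p\le s$. Using $\sqrt u\le(1+u)/2$, and $e^u-1\le2u$ on $[0,1]$, we get
\[
\E e^{\ell\sqrt{|S|/(ks)}}\le e^{\ell/2}\exp\big(ks(e^{\ell/(2ks)}-1)\big)\le e^{3\ell/2}.
\]
Take $\lambda=\ell/(2\tau)$. The Cauchy--Schwarz and Markov inequalities give
\[
P\big(Z>8(m+1)\tau\big)\le e^{-(m+1)\ell}\big(2Ne^{k/\tau^2}\big)^{1/2}e^{3\ell/4}\le Cpq^m .
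\]
Outside this event, \eqref{eq:mean} gives $\|(G^\tau x)_S\|_1\le(8m+9)\tau\le13m\tau$ on $\cD$. The lemma follows by homogeneity.\qed

\subsection{Proof of Theorem \ref{th:split}}

For $t\in(0,1)$, let $\Gamma_t$ be the graph on $[N]$ that joins $j\ne l$ when $|G_{jl}|>t$. A ball of radius $h$ in $\Gamma_t$ has at most $(k/t^2)^h$ points. Set
\[
\varepsilon=\delta^2/3,\qquad L=\lceil1/\varepsilon\rceil,\qquad D=\big\lceil(k/\varepsilon^2)^L\big\rceil,\qquad\tau=\frac\varepsilon{26mD}.
\]
Since $\tau<\varepsilon$, the graph $\Gamma_\varepsilon$ is a subgraph of $\Gamma_\tau$.

\medskip\noindent{\bf (a) Clusters.}
Link two indices if their distance in $\Gamma_\tau$ is at most $2L$. The clusters are the connected components of the graph that these links induce on $S$. A cluster of size at least $m$ contains $m$ indices that can be ordered so that each after the first is linked to an earlier one. The probability that such a cluster exists is thus at most
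\[
N(m-1)!\,(k/\tau^2)^{2L(m-1)}q^m\le Cpq^m .
\]
Let $U_T$ be the set of indices within distance $L$ of the cluster $T$ in $\Gamma_\tau$. By construction, the sets $U_T$ are pairwise disjoint.

\medskip\noindent{\bf (b) Truncation near $S$.}
Let $S^+$ be the set of indices within distance $L$ of $S$ in $\Gamma_\varepsilon$. The pairs $(j,l)$ at distance at most $L$ in $\Gamma_\varepsilon$ form a bipartite graph of degree at most $D$ on two copies of $[N]$. By K\"onig's edge coloring theorem, it is a union of $D$ matchings. Extend these to permutations $\pi_1,\dots,\pi_D$ of $[N]$. Then $S^+\subset\bigcup_t\pi_t(S)$, and each $\pi_t(S)$ has the law of $S$.

Apply Lemma~\ref{lem:trunc} to each $\pi_t(S)$, and take $C\ge k/\tau$. With probability at least $1-Cpq^m$, every $x$ that violates \eqref{eq:cc} satisfies
\begin{equation}\label{eq:splus}
\|(G^\tau x)_{S^+}\|_1\le26mD\tau\|x\|_1=\varepsilon\|x\|_1 .
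\end{equation}

\medskip\noindent{\bf (c) Cutting.}
Fix such an $x$ and a cluster $T$. Let $B^h$ be the set of indices within distance $h$ of $T$ in $\Gamma_\varepsilon$. The shells $B^{h+1}\setminus B^h$, for $0\le h<L$, are disjoint subsets of $U_T$. Choose $h$ with $\|x_{B^{h+1}\setminus B^h}\|_1\le\varepsilon\|x_{U_T}\|_1$, and let $B_T=B^h$. Since $T\subset B_T\subset U_T$, the sets $B_T$ are disjoint and $B_T\cap S=T$.

For $j\in B_T$, with $F=G-G^\tau$,
\[
(Gx_{B_T})_j=(G^\tau x)_j+\sum_{l\in B_T}F_{jl}x_l-\sum_{l\notin B_T}G^\tau_{jl}x_l .
\]
Only indices $l\in U_T$ contribute to the two sums. Their coefficients are bounded in absolute value by $1$ on the chosen shell and by $\varepsilon$ elsewhere. Hence $|(Gx_{B_T})_j|\le|(G^\tau x)_j|+2\varepsilon\|x_{U_T}\|_1$, and
\[
\|Ax_{B_T}\|_2^2=\langle x_{B_T},Gx_{B_T}\rangle\le\|x_{U_T}\|_1\Big(\|(G^\tau x)_{B_T}\|_1+2\varepsilon\|x_{U_T}\|_1\Big).
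\]
Take square roots and sum over $T$. By Cauchy--Schwarz, disjointness and \eqref{eq:splus},
\[
\sum_T\|Ax_{B_T}\|_2\le\|x\|_1^{1/2}\Big(\|(G^\tau x)_{S^+}\|_1+2\varepsilon\|x\|_1\Big)^{1/2}\le\sqrt{3\varepsilon}\,\|x\|_1=\delta\|x\|_1 ,
\]
as required.\qed

\subsection{Proof of Theorem \ref{th:local}}

Work on the event of Theorem~\ref{th:split} with $\delta=\rho_0/(5\sqrt r)$. Let $\supp\beta\subset S$, and suppose that some $x\in\cK(\beta)$ with $\|x\|_1=1$ violates \eqref{eq:cc}. We show that $\rho_r(\beta)<\rho_0$.

The part of $x$ outside $\bigcup_TB_T$ vanishes on $S$, so its contribution to $d(\beta;x)$ is nonnegative. Therefore
\[
\sum_Td(\beta;x_{B_T})\le0,\qquad\sum_T\|x_{B_T}\|_1\ge\|x_S\|_1\ge\tfrac12,\qquad\sum_T\|Ax_{B_T}\|_2\le\delta .
\]
Consider the linear program that minimizes $\sum_Tt_T\|Ax_{B_T}\|_2$ over $t\ge0$, subject to the $k+1$ equations
\[
\sum_Tt_T\,d(\beta;x_{B_T})=\sum_Td(\beta;x_{B_T}),\qquad\sum_Tt_T\|x_{B_T}\|_1=\sum_T\|x_{B_T}\|_1 .
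\]
The point $t\equiv1$ is feasible and the objective is nonnegative. So there is an optimal basic solution $t$, which has at most $k+1$ nonzero entries.

Let $V$ be the union of the clusters with $t_T>0$, so that $|V|\le r$, and let $z=\sum_Tt_Tx_{B_T}$. The pieces have disjoint supports, so $d(\beta;z)\le0$ and $\|z\|_1\ge1/2$. Also $\|Az\|_2\le\delta$. Since $\beta$ and $\beta_V$ agree on $\supp z$, we have $z\in\cK(\beta_V)\subset\cK_V$. Thus $\|z_V\|_1\ge1/4$, and
\[
\sum_i\|z_{I_i}\|_2\ge\|z_V\|_2\ge\frac1{4\sqrt r}.
\]
It follows that $\rho(\beta_V)\le4\sqrt r\,\delta<\rho_0$.\qed

\section{Sparsity Threshold at Constant Coherence}\label{app:threshold}

We use the following \emph{completion} fact. Take $k$ finite orthonormal families, possibly empty, with inner products between different families bounded by $M$ in absolute value. In every sufficiently large dimension $p$, they extend to $k$ orthonormal bases of coherence at most $M$. Indeed, if the families are completed independently and uniformly at random, then with high probability all new inner products between different bases are $O(\sqrt{\log p/p})$.

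\subsection{Proof of Proposition \ref{prop:m}}

If $Az=0$, then $\langle a_j,Az\rangle=0$ gives $|z_j|\le M(\|z\|_1-|z_j|)$ for each $j$. So \eqref{eq:fail} forces $|T|\ge(1+1/M)/2$. Completion gives $m_k\le m_2$.

Let $b=\lceil1/M\rceil$ and $k\ge b+1$. The $b+1$ vertices of a regular simplex are unit vectors with inner products $-1/b$ and sum zero. Place them in different bases and complete. Any $\lceil(b+1)/2\rceil=\lceil(1+1/M)/2\rceil$ of them form a set $T$ satisfying \eqref{eq:fail}. This value is unchanged by a small increase of $M$, so $M$ is regular.

Now let $k=2$ and let $z=(u,v)$ satisfy \eqref{eq:fail}. Put $U=\|u\|_1$ and $V=\|v\|_1$, and assume $0<U\le V$ by symmetry. We have $\|u\|_\infty\le MV$ and $\|v\|_\infty\le MU$. This gives the bound of \cite{EB}:
\[
M|T|\ge\frac{\|u_T\|_1}V+\frac{\|v_T\|_1}U=\frac{\|z_T\|_1}U-\|u_T\|_1\Big(\frac1U-\frac1V\Big)\ge\frac V{2U}+\frac UV-\frac12\ge\sqrt2-\frac12 .
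\]
Suppose next that $M<1/2$ and $|T|\le2$. If $T$ meets both bases, then $\|z_T\|_1\le M\|z\|_1$. If it lies in one basis, then $\|z_T\|_1\le2M\|z_{T^c}\|_1$. Both contradict \eqref{eq:fail}, so $m_2(M)\ge3$. These bounds give all the lower bounds in the table.

For the upper bounds, take integers with $ab\ge M^{-2}$. Let $u\in\R^a$ and $v\in\R^b$ be unit vectors with equal positive entries. The matrix
\[
\begin{pmatrix}I&uv^\top\\ vu^\top&I\end{pmatrix}
\]
is positive semidefinite and annihilates $z=(u,-v)$. It is the Gram matrix of two orthonormal families with cross products $1/\sqrt{ab}\le M$, which we complete to bases. Let $T$ consist of the first family and $t=\max\{0,\lceil(b-\sqrt{ab})/2\rceil\}$ members of the second. Then $\sqrt a+t/\sqrt b\ge(b-t)/\sqrt b$, which is \eqref{eq:fail}. So $m_2(M)\le a+t$.

The choices $(a,b)=(2,2),(2,5),(3,6),(4,7)$ give the table. Each lower bound persists under a small increase of $M$, which gives regularity. Finally, for $\ell=1/M>2$ take $a=\lceil\ell/\sqrt2\rceil\ge2$ and $b=\lceil\ell^2/a\rceil$. If $t>0$, then
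\[
a+t<a+\frac{\ell^2}{2a}-\frac\ell2+\frac32=\Big(\sqrt2-\frac12\Big)\ell+\frac{(a-\ell/\sqrt2)^2}a+\frac32<\Big(\sqrt2-\frac12\Big)\ell+2 .
\]
The same bound is immediate if $t=0$ or $\ell\le2$.\qed

\subsection{Proof of Lemma \ref{lem:margin}}

Choose $\kappa>0$ with $m_k(M+4\kappa)=m_k(M)=:m$. If the lemma fails, there is a sequence of triples $(A,z,T)$ with coherence at most $M$ and
\[
|T|<m,\qquad\|z\|_1=1,\qquad\|z_T\|_1\ge\tfrac12-o(1),\qquad\|Az\|_2=o(1).
\]
Replacing each system of bases by a direct sum of copies of itself, we may assume that the dimension tends to infinity. We turn this sequence into an exact solution of \eqref{eq:fail}.

In each basis, list the atoms of $T$ first and the others in order of decreasing $|z_j|$. Pad each block of $z$ with zeros to an infinite sequence. Along a subsequence, $T$ is constant and $z$ converges entrywise to some $z^*$. In each block the $t$-th entry outside $T$ is at most $1/t$ in absolute value, so the convergence also holds in $\ell_2$. By Fatou's lemma, $\|z_T^*\|_1\ge1/2\ge\|z^*_{T^c}\|_1$.

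Let $\ell_i$ be the Euclidean norm of the $i$-th block of $z^*$. In each block, replace a sufficiently distant tail by a single entry with the same Euclidean norm. This does not increase the $\ell_1$ norm of the tail. We obtain a finitely supported $z'\ne0$ with
\[
\|z'_T\|_1\ge\|z'_{T^c}\|_1,\qquad\|z'_{I_i}\|_2=\ell_i,\qquad\|z'_{I_i}-z^*_{I_i}\|_2\le\kappa\ell_i .
\]

Let $Y$ have columns $Az_{I_1},\dots,Az_{I_k}$. Along a further subsequence, $Y^\top Y$ converges to a matrix $\Sigma$ with $\Sigma_{ii}=\ell_i^2$ and $\mathbf 1^\top\Sigma\mathbf 1=0$. Write $Y=O(Y^\top Y)^{1/2}$, where $O$ has orthonormal columns, and let $y_1,\dots,y_k$ be the columns of $O\Sigma^{1/2}$. Then
\[
\sum_iy_i=0,\qquad\|y_i\|_2=\ell_i,\qquad\|y_i-Az_{I_i}\|_2=o(1).
\]
Far enough along the sequence, $Az'_{I_i}$ and $y_i$ both have length $\ell_i$ and are at distance at most $2\kappa\ell_i$. So a rotation within $2\kappa$ of the identity in operator norm takes the first to the second. Apply it to the $i$-th basis, for every $i$. The new bases have coherence at most $M+4\kappa$, and $z'$ is a null vector for them. Hence $m_k(M+4\kappa)\le|T|<m$, a contradiction.\qed

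\subsection{Proof of Theorem \ref{th:threshold}}

\noindent{\bf Part (a).}
Proposition~\ref{prop:m} gives $m\ge2$. Take $\eta$ from Lemma~\ref{lem:margin}, and work on the event of Theorem~\ref{th:split} with $\delta=\eta^2/2$. Suppose that $x\in\cK_S$ violates \eqref{eq:cc}. Applying Lemma~\ref{lem:margin} to each $x_{B_T}$ and summing gives
\[
\tfrac12\|x\|_1\le\|x_S\|_1=\sum_T\|x_T\|_1\le\Big(\frac12-\eta+\frac\delta\eta\Big)\|x\|_1=\frac{1-\eta}2\|x\|_1 .
\]
This is impossible, since $x\ne0$.

\medskip\noindent{\bf Part (b).}
Fix $k$ bases in some dimension $p_0$, together with $z$ and $T$ satisfying \eqref{eq:fail} and $|T|=m$. For each of the $k$ cyclic relabelings of these bases, take $h$ copies. Form the direct sum of these $kh$ blocks and one leftover block of bounded dimension, which is supplied by completion. For large $p$ this gives $k$ bases of $\R^p$ with coherence at most $M$ and $h\ge cp$.

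Call a block \emph{marked} if its copy of $T$ lies in $S$ and $\beta_jz_j\le0$ on that copy. The blocks are marked independently, each with probability at least $(q/2)^m$. So with probability at least $1-k\exp(-h(q/2)^m)$, every relabeling has a marked block. Choose one for each relabeling, and let $x\ne0$ be the sum of the copies of $z$ on these blocks. Then $Ax=0$. Each of the $k$ parts of $z$ occurs in basis $i$ exactly once, so
\[
d_i(\beta;x)\le\|z_{T^c}\|_1-\|z_T\|_1\le0\qquad\text{for every }i .
\]
Hence $\rho(\beta)=0$.

For the last claim, let $s_0=\min_i|S\cap I_i|$ and $x=-\sign(\beta)+s_0z/\|z\|_1$, with $z$ placed on one block. By sublinearity, $d_i(\beta;x)\le-|S\cap I_i|+s_0\le0$. Moreover,
\[
\|Ax\|_2\le\sqrt{k|S|},\qquad\|x\|_2\ge\frac{s_0}{\sqrt{kp_0}}-\sqrt{|S|}.
\]
Since $s\ge\log p$, with probability tending to one we have $s_0\ge s/2$ and $|S|\le2ks$. Then $\rho(\beta)\le C/\sqrt s$ for large $p$.\qed

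\section{Nearly Identical Bases}\label{app:near}

\subsection{Proof of Theorem \ref{th:near}(a)}

Let $\eta=1-M$ and $\delta=1/100$. We may assume $\sqrt{40s^2/(\eta p)}\le\delta/2$, since otherwise the claim is empty for large $C$.

\medskip\noindent{\bf (a) Twins.}
Call $j\ne j'$ \emph{twins} if $|\langle a_j,a_{j'}\rangle|>3/4$. An atom has at most one twin, because $2(3/4)^2>1$. If $j$ has a twin, write
\[
a_{j'}=c_ja_j+t_jw_j,\qquad w_j\perp a_j,\quad\|w_j\|_2=1,\quad t_j=(1-c_j^2)^{1/2}\ge\sqrt\eta .
\]
Otherwise put $w_j=0$, and read all terms involving $j'$ as zero. Let $P_j$ be the orthogonal projection onto the span of $a_j$ and $w_j$. From $|\langle w_j,v\rangle|\le(|\langle a_j,v\rangle|+|\langle a_{j'},v\rangle|)/\sqrt\eta$ and $AA^\top=2I$, we get
\[
\sum_j\|P_jv\|_2^2\le\Big(2+\frac8\eta\Big)\|v\|_2^2\le\frac{10}\eta\|v\|_2^2 .
\]
Let $h_{jl}$ be the operator norm of $P_jP_l$, and let $g_{jl}=\|P_ja_l\|_2$. Since $P_l$ has rank at most two,
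\begin{equation}\label{eq:sums}
\sum_jh_{jl}^2\le\frac{20}\eta,\qquad\sum_jg_{jl}^2\le\frac{10}\eta,\qquad\sum_{j,l}g_{jl}^2=2\sum_j\tr P_j\le8p .
\end{equation}

\medskip\noindent{\bf (b) The good event.}
We claim that with probability at least $1-Cpq^2/\eta$ we have $|S|\le8s$ and
\begin{align}
\sum_{j\in S\setminus\{l\}}h_{jl}&\le\delta&&\text{for all }l\in S,\label{eq:ev1}\\
\sum_{j\in S}g_{jl}-\max_{j\in S}g_{jl}&\le2\delta&&\text{for all }l\in[N].\label{eq:ev2}
\end{align}
First, $P(|S|>8s)\le e^{2s(e-1)-8s}\le p^{-4}$. Next, let $b\in\R^N$ be nonnegative with $\|b\|_2^2\le20/\eta$. Then $\E\sum_j\xi_jb_j\le q\sqrt{2p}\,\|b\|_2\le\delta/2$, so Chebyshev's inequality gives
\[
P\Big(\sum_j\xi_jb_j>\delta\Big)\le\frac{4q\|b\|_2^2}{\delta^2}.
\]
Hence \eqref{eq:ev1} fails with probability at most $2p\cdot q\cdot80q/(\eta\delta^2)$.

For \eqref{eq:ev2} we use the stopping argument of Hoffmann-J{\o}rgensen (see \cite[Chapter 6]{LT}). Reveal the $\xi_j$ in order until the partial sum of $\xi_jg_{jl}$ first exceeds $\delta$. At that time it is at most $\delta+\max_{j\in S}g_{jl}$. If \eqref{eq:ev2} fails at $l$, the remaining terms must also sum to more than $\delta$. By independence, this has probability at most $(4q\delta^{-2}\sum_jg_{jl}^2)^2$. By \eqref{eq:sums}, the sum over $l$ is at most $16q^2\delta^{-4}\cdot(10/\eta)\cdot8p$. This proves the claim.

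\medskip\noindent{\bf (c) A test vector.}
Twins have $h_{jj'}=1$, so by \eqref{eq:ev1} no two twins lie in $S$. Let $J$ be the set of indices that are neither in $S$ nor twins of members of $S$. For $x\in\cK_S$ write
\begin{equation}\label{eq:rep}
Ax=\sum_{j\in S}(\alpha_ja_j+\gamma_jw_j)+\sum_{l\in J}x_la_l,\qquad\alpha_j=x_j+c_jx_{j'},\quad\gamma_j=t_jx_{j'} .
\end{equation}
The definition of $\cK_S$ gives $\|x_J\|_1\le\sum_{j\in S}(|x_j|-|x_{j'}|)\le\|\alpha\|_1$. Let
\[
f=\sum_{j\in S}f_j,\qquad f_j=\sign(\alpha_j)a_j+\tfrac1{10}\sign(\gamma_j)w_j .
\]
Then $f_j=P_jf_j$ and $\|f_j\|_2\le2$. By \eqref{eq:ev1}, we have $\|f\|_2^2\le5|S|$ and, for $l\in S$,
\[
\langle f,\alpha_la_l+\gamma_lw_l\rangle\ge|\alpha_l|+\tfrac1{10}|\gamma_l|-2\delta(|\alpha_l|+|\gamma_l|).
\]
For $l\in J$, the index $j\in S$ with the largest $g_{jl}$ contributes at most $3/4+1/10$ to $|\langle f,a_l\rangle|$. By \eqref{eq:ev2}, the other indices contribute at most $4\delta$ in total. So $|\langle f,a_l\rangle|\le0.89$, and
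\[
\langle f,Ax\rangle\ge0.98\|\alpha\|_1+0.08\|\gamma\|_1-0.89\|x_J\|_1\ge0.08\big(\|\alpha\|_1+\|\gamma\|_1\big).
\]
Therefore
\begin{equation}\label{eq:atomic}
\|\alpha\|_1+\|\gamma\|_1+\|x_J\|_1\le C\sqrt s\,\|Ax\|_2 .
\end{equation}
The result follows from $|x_{j'}|\le|\gamma_j|/\sqrt\eta$ and $|x_j|\le|\alpha_j|+|x_{j'}|$.\qed

\subsection{Proof of Theorem \ref{th:near}(b) and Optimality}

Let $\eta=1-M$ and $b=\lfloor2/\eta\rfloor\ge4$, so that $p\ge8b$. The $b\times b$ reflection $I-\frac2b\mathbf 1\mathbf 1^\top$ has entries bounded by $1-2/b\le M$, and it fixes every vector $e_j-e_l$. Let $Q_1=I$. Let $Q_2$ be the direct sum of $h=\lfloor(p-8)/b\rfloor$ such reflections and a discrete cosine matrix of order at least $8$, whose entries are bounded by $1/2$.

Suppose that in one of the first $\lfloor h/2\rfloor$ blocks, the first component has a positive coefficient at $j$ and a negative one at $l$. Then $x=(e_l-e_j,\ e_j-e_l)$ satisfies $Ax=0$ and $d(\beta;x)\le(-2,2)$. A similar pair for the second component, in one of the other reflection blocks, gives $x'$ with $Ax'=0$ and $d(\beta;x')\le(2,-2)$. Then $x+x'$ is a nonzero element of $\cK(\beta)\cap\ker A$.

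Put $u=q\lfloor b/2\rfloor/2$. A given block has a positive coefficient in its first half and a negative one in its second half with probability at least $(1-e^{-u})^2$. We have $1-(1-e^{-u})^2\le\exp(-c\min\{u,u^2\})$ for all $u>0$. Since $u\asymp q/\eta$ and $\lfloor h/2\rfloor\asymp\eta p$, independence of the blocks gives the stated bound.\qed

\medskip\noindent{\bf Other estimators.}
Let the coefficients be $\pm1$, and choose each of the two pairs above as a function of its own component only. With probability at least $1-4q$, the corresponding positions in the other component are empty. Then $\beta+x+x'$ is a different $\pm1$ signal with the same sum, the same norms and the same probability as $\beta$. An estimator can be correct on only one signal with a given sum and given norms. So its success probability is at most $1/2+o(1)$ when $\sqrt{\eta p}\ll s\ll p$.

\medskip\noindent{\bf The SC constant.}
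Let $p$ be even and $M=\cos\phi\ge1/\sqrt2$. Let $Q_1=I$, and let $Q_2$ be a direct sum of plane rotations by $\phi$. Take one atom of $S$ from each basis, in different blocks. Let $z$ be the null vector that subtracts each of these signed atoms and adds its expansion in the other basis. Then $\|z\|_2\ge1$ and $d_i(\beta;z)\le\cos\phi+\sin\phi-1\le\sin\phi$. With $s_0=\min_i|S\cap I_i|$, the vector $-\sign(\beta)+s_0z/\sin\phi$ lies in $\cK(\beta)$. As in the proof of Theorem~\ref{th:threshold}(b), this gives $\rho(\beta)\le C\sin\phi/\sqrt s\le C\sqrt{2\eta/s}$ with probability tending to one.

\subsection{Proof of Corollary \ref{cor:signs}}

Let $r=3(m-1)$. Fix a power of two $b$ with $\mu:=b^{-1/2}\le1/(8r)$, and let $p$ be a multiple of $2b$. Let $H$ be the direct sum of $p/(2b)$ normalized Hadamard matrices of order $b$, and put
\[
W=\begin{pmatrix}0&H\\-H^\top&0\end{pmatrix},\qquad Q_1=I,\qquad Q_2=Q=\sqrt{1-\mu^2}\,I+\mu W .
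\]
Since $W$ is orthogonal and skew-symmetric, $Q$ is orthogonal.

\medskip\noindent{\bf Part (a).}
By Theorem~\ref{th:local}, it suffices to show that $\rho(\beta)\ge\rho_0(m)$ whenever $\beta\ge0$ has support $T$ with $1\le|T|\le r$. Let $J\subset[p]$ be the set of positions used by $T$ in either basis. The Gram matrix of the family $\{e_j,W^\top e_j:j\in J\}$ has unit diagonal and absolute off-diagonal row sums at most $r\mu\le1/8$.

We seek $f$ in the span of this family. For $j\in J$, prescribe $f_j$ and $(Qf)_j$ to be $1$ if the corresponding atom is in $T$, and $1-\mu/2$ otherwise. This amounts to prescribing $f_j$ and $(Wf)_j$, with $|(Wf)_j|\le(\mu/2+\mu^2)/\mu\le1$. By diagonal dominance, there is a solution whose coefficients are bounded by $2$. Hence $\|f\|_2\le4r$, and for $l\notin J$ both $|f_l|$ and $|(Wf)_l|$ are at most $2r\mu\le1/4$.

Thus $A^\top f=(f,Qf)$ equals $1$ on $T$ and is bounded by $1-\mu/2$ elsewhere. For $x\in\cK(\beta)$,
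\[
\langle f,Ax\rangle\le\sum_{j\in T}x_j+\Big(1-\frac\mu2\Big)\|x_{T^c}\|_1\le-\frac\mu2\|x_{T^c}\|_1 ,
\]
so $\|x_{T^c}\|_1\le(8r/\mu)\|Ax\|_2$. Expanding $Ax_T$ in the same family gives
\[
c\mu\|x_T\|_2\le\|Ax_T\|_2\le\|Ax\|_2+\|x_{T^c}\|_1 .
\]
Together these yield $\|x\|_1\le C(m)\|Ax\|_2$, which bounds $\rho(\beta)$ from below.

\medskip\noindent{\bf Part (b).}
Suppose that at some position $j$ the first component is positive and the second is negative. Let
\[
x=\Big(-e_j+\tfrac12(I-Q^\top)e_j,\ \ e_j+\tfrac12(Q-I)e_j\Big).
\]
Then $x\ne0$ and $Ax=0$. Every row and column of $Q-I$ has $\ell_1$ norm at most $\mu^2+\mu\sqrt b\le2$, so $d(\beta;x)\le0$. Hence $\rho(\beta)=0$. The probability that no such $j$ exists is $(1-q^2/4)^p\le\exp(-s^2/(4p))$.\qed

\section{Proof of Theorem \ref{th:error}}

Let $\cV$ be the set of atoms. In the case of Theorem~\ref{th:near}, add the nonzero vectors $w_j$. Then $\cV$ consists of at most $2N$ unit vectors. By \eqref{eq:cc}, or by \eqref{eq:rep} and \eqref{eq:atomic},
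\begin{equation}\label{eq:hull}
Ax\in C\sqrt s\,\|Ax\|_2\cdot\conv(\pm\cV)\qquad\text{for all }x\in\cK(\beta).
\end{equation}
So the set $\Omega=(A\cK(\beta)\cap S^{p-1})\cup\cV$ has Gaussian width $w(\Omega)=O(\sqrt{s\log p})$.

The matrix deviation inequality \cite{LMPV} states that, for $t\ge1$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{v\in\Omega}\big|\,\|Xv\|_2-\sqrt n\,\big|\le C_0K^2\big(w(\Omega)+t\big),
\]
where $C_0$ is an absolute constant. Take $t=2\sqrt{\log p}$. For $n\ge C's\log p$ we obtain $\sqrt n/2\le\|Xv\|_2\le2\sqrt n$ on $\Omega$. Conditionally on such an $X$, a union bound gives
\[
\max_{v\in\cV}|\langle\omega,Xv\rangle|=O\big(\sigma\sqrt{n\log p}\big)
\]
with probability at least $1-1/(2p)$.

Let $x\in\cK(\beta)$ be the coefficient error of a solution of \eqref{eq:est}, and let $\Delta=Ax$. The true parameters are feasible, so $\|X\Delta\|_2^2\le2\langle\omega,X\Delta\rangle$. With \eqref{eq:hull}, this gives
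\[
\frac n4\|\Delta\|_2^2\le O\big(\sigma\sqrt{ns\log p}\big)\,\|\Delta\|_2 ,
\]
which is the first bound. The second follows from $\sum_iR_i(\hat\theta_i-\theta_i^*)=\|x\|_1\le C\Lambda\sqrt s\,\|\Delta\|_2$.\qed

\end{document}
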